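\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,indentfirst}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Cm}{\mathcal C_m}
\newcommand{\Ham}{\mathcal H}
\newcommand{\LL}{\mathfrak L}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{An exact memory--discount criterion for the stochastic maximum principle of infinitely delayed systems in infinite dimensions}
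\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}:
We study the control of stochastic evolution equations with infinite delay over an unbounded horizon. The control set is convex, and the coefficients are Lipschitz for a norm that gives weight $m(\theta)$ to the past at lag $\theta$. The running cost has bounded second moments and is discounted by a nonincreasing integrable function $D$. We assume that $m$ decays at least like some power and that, after some time $T$, the data receive no new randomness and the noise is nondegenerate in the directions that are not strongly dissipative. Under first-order differentiability and growth conditions along the optimal pair, the maximum principle holds for all such problems if and only if
\[
\int_0^\infty D(t)\Big(\int_0^t m(\theta)^2d\theta\Big)^{1/2}dt<\infty .
\]
When the integral converges, the adjoint process is singled out by a decay estimate and an identity linking it to the martingale part of the cost. When it diverges, there is a scalar linear system with an optimal control whose adjoint equation has no solution. Cheng's finite-horizon principle is recovered for $D=\one_{[0,T]}$, without its kernel assumption.

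\section{Introduction.}

In a system with infinite delay, a perturbation of the control is never completely forgotten, and the adjoint process has to add up its effects on all later costs. Whether this sum exists depends on how fast the memory fades and on how fast the future is discounted. This paper determines the exact balance between the two for a class of systems that may be unstable.

On a finite horizon the stochastic maximum principle (SMP) with memory is well developed. Hu and Peng \cite{HP} treated systems of functional type, Chen and Wu \cite{CW} pointwise delays, and Guatteri, Masiero and Orrieri \cite{GMO} delayed evolution equations. Nonconvex control sets are considered in \cite{GM,MSWZ}. Liu, Song and Wang \cite{LSW} covered path-dependent evolution equations with a finite window, and Liu and Wang \cite{LW} studied delayed equations with jumps. The closest work is that of Cheng \cite{Cheng}, who proved necessary and sufficient conditions for stochastic evolution equations (SEEs) with infinite delay. There the horizon is finite, the memory weight is exponential, and the path derivatives must have kernels with respect to one fixed measure.

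On a finite horizon the control only changes a bounded piece of the path, so the rate at which memory fades plays no role. It does play a role on an infinite horizon. The necessary conditions that we know in that setting are of two kinds. Some use an exponential discount that dominates the growth of the linearized dynamics, as in Orrieri and Veverka \cite{OV} and Hamaguchi \cite{Ham}, or use strong dissipativity, as in the ergodic theory of \cite{OTV}. Others postulate suitably integrable adjoint or derivative processes, as in \cite{AHOP}. They do not tell us whether the SMP holds for an unstable system with power-law memory and a power-law discount.

We consider, in a Hilbert space $H$,
\begin{equation}\label{state}
\left\{\begin{aligned}
dX^v(t)&=\big[AX^v(t)+b(t,X^v_t,v_d(t))\big]dt+\sigma(t,X^v_t,v_d(t))dW(t),\quad t\ge0,\\
X^v(t)&=\gamma(t),\quad v(t)=\varphi(t),\qquad t\le0,
\end{aligned}\right.
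\end{equation}
where $X^v_t$ is the whole past trajectory and $v_d(t)=\int_{[0,\infty)}\phi(t-\theta,t)v(t-\theta)\alpha(d\theta)$. The coefficients are Lipschitz for the norm $\sup_{\theta\ge0}m(\theta)|X(t-\theta)|$, and the cost to be minimized is
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^\infty D(t)\,l(t,X^v_t,v_d(t))dt+h(X^v_T)\Big].
\end{equation}
Our criterion is
\begin{equation}\label{test}
\int_0^\infty D(t)\sqrt{R(t)}\,dt<\infty,\qquad R(t):=1+\int_0^tm(\theta)^2d\theta .
\end{equation}
The following results hold for a convex control set, a weight $m$ that decays at least like a power, and a nonincreasing integrable $D$, under Assumptions \ref{a1}--\ref{a4}. The main restrictions concern times after $T$: the data receive no new randomness, the running cost has bounded second moments, and the noise reaches all directions that are not strongly dissipative.

\begin{itemize}
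\item \textbf{The SMP under \eqref{test}.} Every optimal control satisfies the SMP in normal form (Theorem \ref{main}). The adjoint pair $(p,q)$ is the only solution that satisfies a decay estimate and the identity $\sigma^*p=Z$ after $T$, where $Z$ is the martingale integrand of the optimal cost. The linearized dynamics may grow exponentially while $D$ decays polynomially. Together with the sufficient condition of Theorem \ref{suff}, this contains the principle of \cite{Cheng} (Remark \ref{finite}).

\item \textbf{Exactness of \eqref{test}.} For every pair $(m,D)$ that violates \eqref{test}, the SMP fails for a scalar problem in the class, even in abnormal form (Theorem \ref{sharp}). Hence the SMP holds throughout the class for all integrable discounts exactly when $m\in L^2$. For $m(\theta)=(1+\theta)^{-a_1}$ and $D(t)=(1+t)^{-a_2}$, with $a_1>0$ and $a_2>1$, it holds throughout the class exactly when $a_1+a_2>3/2$.
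\end{itemize}

The proof perturbs the control and shifts the noise at the same time, so that the perturbed state follows the optimal one. Such shifts go back to Bismut \cite{Bis}. The stopped feedback shift that we use is the asymptotic coupling of Hairer, Mattingly and Scheutzow \cite{HMS}, which Bao, Wang and Yuan \cite{BWY} applied to exponentially fading memory. Square summability of memory is also a known condition in the theory of $g$-measures \cite{JO}. Constructing an adjoint by duality is the transposition method \cite{LZ}, used on the half-line in \cite{OTV}, and $\sigma^*p=Z$ is familiar when the value function is smooth \cite[Chapter 5]{YZ}. We add two ingredients to these ideas. The first is an estimate showing that a damped perturbation decays like a regularized memory weight, even if $m\notin L^2$ and the diffusion has memory. The second is a version of the coupling that preserves the filtration, so that optimality in the strong formulation suffices.

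Section \ref{s2} fixes the spaces and the notions of solution. Section \ref{s3} proves the damping estimate and a lemma on shifts of the noise. Section \ref{s4} contains the SMP, the counterexample and a sufficient condition. Section \ref{s5} treats a reaction--diffusion equation.

\section{Preliminary.}\label{s2}

\subsection{Notations and Functional Spaces.}

Let $H,K,\mathcal U$ be real separable Hilbert spaces. We write $|\cdot|$ and $\la\cdot,\cdot\ra$ for the norm and inner product in each of them, and also in the Hilbert--Schmidt space $\mathcal L_2(K,H)$. Let $W$ be a cylindrical Brownian motion on $K$, defined on a complete probability space. Let $\mathcal F_0$ be independent of $W$ and contain the null sets, and let $\mathcal F_t$ be generated by $\mathcal F_0$ and $W|_{[0,t]}$.

We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, and $I_n=[n,n+1)$. The space $\M$ consists of the progressive processes with $\|f\|_\M^2=\E\int_0^\infty|f|^2dt<\infty$. The space $\M_{\rm loc}$ requires this only on bounded intervals. The constant $C$ may change from line to line.

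\begin{definition}
Let $m:[0,\infty)\to(0,1]$ be nonincreasing with $m(0)=1$. The phase space $\Cm$ consists of the continuous paths $x:(-\infty,0]\to H$ such that $m(\theta)x(-\theta)\to0$ as $\theta\to\infty$. Its norm is
\[
|x|_m=\sup_{\theta\ge0}m(\theta)|x(-\theta)| .
\]
For a path $X$ on $\mathbb R$, put $X_t(s)=X(t+s)$, $s\le0$.
\end{definition}

\emph{Throughout the paper we fix $k\in[2,\infty)$ with $m\in L^k(0,\infty)$}, and put $k'=k/(k-1)$. By monotonicity, such a $k$ exists exactly when $m(\theta)=O(\theta^{-a})$ for some $a>0$. We assume no other regularity of $m$, and work with the regularized weight $\bar m$ defined by
\[
\bar m(\theta)^2=2\int_0^1s\,m(s\theta)^2ds .
\]

\begin{lemma}\label{weight}
The function $\bar m$ is nonincreasing and locally Lipschitz on $(0,\infty)$, and $\theta\bar m(\theta)$ is nondecreasing. Moreover,
\[
m\le\bar m\le1,\qquad \bar m(\theta)\le C\bar m(\theta+1),\qquad \int_0^t\bar m^2d\theta\le2R(t).
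\]
The sequence $\mu_n=\bar m(n)^k$, $n\ge0$, satisfies $e^{-n}\le C\mu_n$ and $\mu*\mu\le c_*\mu$ for some constant $c_*$.
\end{lemma}

\begin{proof}
The definition shows that $\bar m$ is nonincreasing and $m\le\bar m\le1$. The formula $\theta^2\bar m(\theta)^2=2\int_0^\theta sm(s)^2ds$ gives the other two claims of the first sentence. It follows that $\bar m(\theta/2)\le2\bar m(\theta)$, and that $\bar m(\theta)\ge\bar m(1)/\theta$ for $\theta\ge1$. These give $\bar m(\theta)\le C\bar m(\theta+1)$ and $e^{-n}\le C\mu_n$. Next,
\[
\int_0^t\bar m^2d\theta=2\int_0^1\int_0^{st}m^2d\theta\,ds\le2R(t).
\]
Minkowski's inequality in $L^{k/2}$ gives $\bar m\in L^k$, so $\mu$ is summable. In each term of $(\mu*\mu)_n$ one index is at least $n/2$. Hence $(\mu*\mu)_n\le2^{k+1}\mu_n\sum_j\mu_j$.
\end{proof}

We use Lenglart's inequality \cite[Chapter IV, \S4]{RY} in the following form. Let $\Xi\ge0$ be adapted and right-continuous, and let $B\ge0$ be adapted, continuous and nondecreasing. If $\E\,\Xi(\tau)\le\E B(\tau)$ for all bounded stopping times $\tau$, then
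\begin{equation}\label{leng}
\E\sup_t\Xi(t)^s\le\frac{2-s}{1-s}\,\E B(\infty)^s,\qquad0<s<1 .
\end{equation}

\subsection{Infinitely delayed stochastic evolution equations.}

Let $A$ generate a $C_0$-semigroup on $H$, with $\la Ay,y\ra\le C|y|^2$ on $\dom A$. Forward equations are understood in the mild sense. Stochastic convolutions have continuous versions, and for $s\ge2$,
\begin{equation}\label{maxi}
\E\sup_{t\le S}\Big|\int_0^te^{(t-t')A}g(t')dW(t')\Big|^s\le C\,\E\Big(\int_0^S|g|^2dt\Big)^{s/2}.
\end{equation}
For contraction semigroups, $C$ depends only on $s$; see \cite{HS}.

Suppose that $\Delta=0$ on $(-\infty,0]$ and $d\Delta=(A\Delta+f)dt+g\,dW$, where $|f|+|g|\le C|\Delta_t|_m+r$. Localization, \eqref{maxi} and Gronwall's lemma give
\begin{equation}\label{local}
\E\sup_{t\le S}|\Delta(t)|^s\le C_S\,\E\Big(\int_0^Sr^2dt\Big)^{s/2},\qquad s\ge2 .
\end{equation}
As usual, Picard iteration based on \eqref{maxi} gives a unique continuous solution of each delayed SEE below. For this it suffices that the initial path lie in $L^2(\mathcal F_0;\Cm)$, that the coefficients be Lipschitz on $\Cm$ uniformly on bounded time intervals, and that their values at $0$ lie in $\M_{\rm loc}$.

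\subsection{Backward stochastic evolution equations driven by path functionals.}

Let $\mathcal T_S$ be the space of continuous paths $y:\mathbb R\to H$ vanishing outside $(0,S)$. A random linear functional $\LL$ on $\bigcup_S\mathcal T_S$ is \emph{of class $L^s$} if, for each $S$, its norm on $(\mathcal T_S,\sup|\cdot|)$ belongs to $L^s(\Omega)$.

Let $\LL$ be of class $L^1$ and let $e\in H$. Riesz's theorem gives a random signed measure $\Gamma_e$ on $(0,\infty)$ such that $\LL(\eta e)=\int\eta\,d\Gamma_e$ for scalar paths $\eta$. Denote by $\Gamma_e^o$ the dual optional projection of $t\mapsto\Gamma_e((0,t])$.

\begin{definition}
A pair $(p,q)\in\M_{\rm loc}$, with values in $H\times\mathcal L_2(K,H)$, solves
\begin{equation}\label{bsee}
-dp(t)=A^*p(t)dt+d\Gamma^o(t)-q(t)dW(t),\qquad t\ge0,
\end{equation}
if for every $e\in\dom A$ the process $\la p,e\ra+N_e$ equals an $\mathcal F_0$-measurable random variable $dt\otimes dP$-a.e., where
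\[
N_e(t)=\int_0^t\la p,Ae\ra ds+\Gamma^o_e(t)-\int_0^t\la q^*e,dW\ra .
\]
\end{definition}

A \emph{test process} is a solution of $dY=(AY+f)dt+g\,dW$ such that $Y,f,g$ vanish outside a deterministic interval $[0,S]$ and $\E(\int(|f|^2+|g|^2)dt)^{k/2}<\infty$.

\begin{lemma}\label{dual}
Let $\LL$ be of class $L^{k'}$. A pair $(p,q)\in\M_{\rm loc}$ solves \eqref{bsee} if and only if every test process satisfies
\begin{equation}\label{duality}
\E\int_0^\infty\big(\la p,f\ra+\la q,g\ra\big)dt=\E\,\LL(Y).
\end{equation}
\end{lemma}

\begin{proof}
Let $d\eta=a\,dt+\la c,dW\ra$ be a real It\^o process such that $\eta,a,c$ vanish outside $[0,S]$ and $a,c\in L^k(\Omega;L^2)$. For $e\in\dom A$, the process $\eta e$ is a test process, with $f=ae-\eta Ae$ and $g=\la c,\cdot\ra e$.

Dual projection preserves the $L^{k'}$-integrability of the variation \cite[Chapter VI]{DM}. Thus $\sup_{t\le S}|N_e(t)|\in L^{k'}$. Apply the product rule to $\eta N_e$ on $[0,S]$. The stochastic integrals are martingales by the Burkholder--Davis--Gundy and H\"older inequalities, and $\E\int\eta\,d\Gamma^o_e=\E\,\LL(\eta e)$. We obtain
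\begin{equation}\label{prod}
\E\int\big(\la p,f\ra+\la q,g\ra\big)dt-\E\,\LL(\eta e)=\E\int a\big(\la p,e\ra+N_e\big)dt .
\end{equation}

Assume \eqref{duality}. Given a bounded progressive $a_0$, put $a=a_0-S^{-1}\E_0\int_0^Sa_0dt$ and $\eta(t)=-\E_t\int_t^Sa\,ds$ on $[0,S]$. By martingale representation, $\eta$ is of the above form. Since $a_0$ is arbitrary, \eqref{prod} shows that on $[0,S]$ the process $\la p,e\ra+N_e$ equals $S^{-1}\E_0\int_0^S(\la p,e\ra+N_e)dt$. This proves \eqref{bsee}.

Conversely, assume \eqref{bsee}. Since $\E_0\int a\,dt=0$, identity \eqref{prod} gives \eqref{duality} for finite sums of processes $\eta e$. Let $Y$ be any test process and put $J_n=n(n-A)^{-1}$. Then $J_n^2Y$ is an It\^o process in the separable Hilbert space $\dom A$, with drift $AJ_n^2Y+J_n^2f$ and diffusion $J_n^2g$. Its finite-dimensional orthogonal projections in $\dom A$ are such sums. Let the dimension tend to infinity, and then let $n\to\infty$. The data converge in $\M$, and the paths converge uniformly in $L^k(\Omega)$ by dominated convergence. Hence \eqref{duality} holds for $Y$.
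\end{proof}

\section{Damping with long memory and shifts of the noise.}\label{s3}

\subsection{The damping estimate.}

Fix $T\ge0$, constants $L_0,L>0$ and a bounded operator $\Pi$ on $H$. Write
\[
\Pi(t)=\Pi\one_{\{t>T\}},\qquad L(t)=L_0\one_{\{t\le T\}}+L\one_{\{t>T\}} .
\]

\begin{theorem}\label{damp}
There is $\nu_0\ge1$, depending only on $L,m,k$, with the following property. Suppose that
\begin{equation}\label{diss}
\la(A-\Pi)y,y\ra\le-\nu_0|y|^2,\qquad y\in\dom A .
\end{equation}
Let $\Delta$ vanish on $(-\infty,0]$ and solve
\[
d\Delta=[(A-\Pi(t))\Delta+f]dt+g\,dW,\qquad|f|+|g|\le L(t)|\Delta_t|_m+r,
\]
where $0\le r\in\M_{\rm loc}$. Then, with $C$ independent of $t,f,g,r$:
\begin{enumerate}
\item[(a)] $\E|\Delta_t|_m^2\le C\int_0^t\bar m(t-s)^2\,\E r(s)^2ds$ for all $t$;
\item[(b)] if $\|r(t)\|_k\le\bar m(t)$ for a.e.\ $t$, then $\big\||\Delta_t|_m\big\|_k\le C\bar m(t)$ for all $t$.
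\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[
y_n=\sup_{I_n}|\Delta|,\quad\rho_n=\Big(\int_{I_n}r^2dt\Big)^{1/2},\quad a_n=\E\rho_n^k,\quad\psi_n=\E\max_{j\le n}\mu_{n-j}y_j^k .
\]
In this proof $c$ denotes constants that depend only on $m$ and $k$. By Lemma \ref{weight},
\begin{equation}\label{seg}
\sup_{t\in I_n}|\Delta_t|_m^k\le c\max_{j\le n}\mu_{n-j}y_j^k .
\end{equation}
We first prove
\begin{equation}\label{renew}
\psi\le C\,\mu*a .
\end{equation}
If $f,g,r$ are multiplied by $\one_{[0,\tau]}$ for a stopping time $\tau$, the new solution satisfies the same hypotheses and equals $\Delta$ up to $\tau$. By this localization and Fatou's lemma, we may assume that all $\psi_n$ and $a_n$ are finite.

\emph{Step 1: one block.} Let $n\ge T$ and $\tilde A=A-\Pi$. For $t\in I_n$ put $O(t)=\int_n^te^{(t-s)\tilde A}g_1dW$. It\^o's formula and Young's inequality give, up to a local martingale,
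\[
d|O|^{2k}\le\big(-2k\nu_0|O|^{2k}+k(2k-1)|O|^{2k-2}|g_1|^2\big)dt\le c\,\nu_0^{1-k}|g_1|^{2k}dt .
\]
Hence \eqref{leng}, with exponent $1/2$, yields
\begin{equation}\label{small}
\E\sup_{I_n}|O|^k\le c\,\nu_0^{-1/2}\,\E\Big(\int_{I_n}|g_1|^{2k}dt\Big)^{1/2}.
\end{equation}
To justify It\^o's formula, apply the argument to $j(j-\tilde A)^{-1}O$, which is a strong solution with diffusion bounded by $|g_1|$. Then let $j\to\infty$ by Fatou's lemma.

Let $s_n=\sup_{t\in I_n}|\Delta(t)-e^{(t-n)\tilde A}\Delta(n)|$. Split $(f,g)$ into a part bounded by $L|\Delta_t|_m$ and a part bounded by $r$. For the first part use $\|e^{t\tilde A}\|\le e^{-\nu_0t}$, \eqref{small} and \eqref{seg}. For the second use \eqref{maxi}. Since $a_n\le(\mu*a)_n$, we get
\begin{equation}\label{block}
\E s_n^k\le cL^k\nu_0^{-1/2}\psi_n+C(\mu*a)_n .
\end{equation}
For $n<T$ put $s_n=y_n$. Then \eqref{block} holds for these $n$ as well, by \eqref{local}.

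\emph{Step 2: summing the blocks.} Since $\nu_0\ge1$, we have $y_n\le\sum_{j\le n}e^{1-(n-j)}s_j$. Jensen's inequality and $e^{-n}\le c\mu_n$ give $y^k\le c\,\mu*s^k$. Using $\mu*\mu\le c_*\mu$ and \eqref{block}, we find
\[
\mu*\psi\le\mu*\mu*\E y^k\le c\,\mu*\E s^k\le cL^k\nu_0^{-1/2}\,\mu*\psi+C\mu*a .
\]
Choose $\nu_0$ so that $cL^k\nu_0^{-1/2}\le1/2$. As $\psi\le\mu*\psi$, this proves \eqref{renew}.

\emph{Step 3: the two estimates.} In case (b) we have $a\le\mu$. Thus $\psi\le C\mu$, and \eqref{seg} gives the claim.

For (a), fix $n$ and define, for $t<n+1$,
\[
\Xi(t)=\max_{j\le n}\mu_{n-j}\sup_{I_j\cap[0,t]}|\Delta|^k,\qquad
B(t)=\sum_{j\le n}\mu_{n-j}\Big(\int_{I_j\cap[0,t]}r^2ds\Big)^{k/2},
\]
where an empty supremum is zero. Applying \eqref{renew} to the data cut off at $\tau$ gives $\E\,\Xi(\tau)\le C\E B(\tau)$. Hence, for $t\in I_n$,
\[
\E|\Delta_t|_m^2\le C\E B(t)^{2/k}\le C\sum_{j\le n}\bar m(n-j)^2\,\E\int_{I_j\cap[0,t]}r^2ds .
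\]
The first inequality uses \eqref{leng} if $k>2$ and is immediate if $k=2$. Finally, $\bar m(n-j)\le C\bar m(t-s)$ for $s\in I_j\cap[0,t]$.
\end{proof}

We shall measure perturbations of the state by
\[
[\Delta]^2=\sup_{t\ge0}\E|\Delta_t|_m^2+\sup_{t\ge0}\frac1{R(t)}\E\int_0^t|\Delta_s|_m^2ds .
\]
By Lemma \ref{weight}, part (a) gives $[\Delta]\le C\|r\|_\M$, and in case (b) we have $[\Delta]\le C$.

\subsection{Shifts that preserve the filtration.}

A \emph{step shift} is a $K$-valued process $\zeta=\sum_j\zeta_j\one_{(t_j,t_{j+1}]}$, where $T=t_0<t_1<\cdots$ are deterministic, $t_j\to\infty$, and each $\zeta_j$ is bounded and $\mathcal F_{t_j}$-measurable. Let $\Lambda$ be the stochastic exponential of $\int\la\zeta,dW\ra$.

\begin{lemma}\label{filt}
Let $\zeta$ be a step shift, and let $\tau=\inf\{t:\Upsilon(t)\ge1\}$ for a continuous adapted process $\Upsilon$. Suppose that $\frac12\le\Lambda(t\wedge\tau)\le\frac32$ for all $t$. Define
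\[
dQ=\lim_{t\to\infty}\Lambda(t\wedge\tau)\,dP,\qquad W'(t)=W(t)-\int_0^{t\wedge\tau}\zeta\,ds .
\]
Then $Q=P$ on $\mathcal F_T$, and $W'$ is a cylindrical $(\mathcal F_t)$-Brownian motion under $Q$. Moreover, $\mathcal F_0$ and $W'$ generate $(\mathcal F_t)$.
\end{lemma}

\begin{proof}
The first two claims follow from $\Lambda(T)=1$ and Girsanov's theorem. Let $(\mathcal F_t')$ be generated by $\mathcal F_0$ and $W'$. It satisfies the usual conditions, because $Q\sim P$.

Regard $W$ as a sequence of real continuous paths. A predictable process is indistinguishable from one that is predictable for the uncompleted filtration \cite[Chapter IV]{DM}. Hence $\Upsilon(t)=\Upsilon^\circ(t,\omega,W)$ for all $t$, a.s., where $\Upsilon^\circ$ is a jointly measurable non-anticipative functional that is $\mathcal F_0$-measurable in $\omega$.

Clearly $\mathcal F'_t=\mathcal F_t$ for $t\le t_0$. Suppose that this holds for $t\le t_j$. Put $B=W$ on $[0,t_j]$ and
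\[
B(t)=W(t_j)+W'(t)-W'(t_j)+(t-t_j)\zeta_j,\qquad t\ge t_j .
\]
Then $B$ is $(\mathcal F'_t)$-adapted and equals $W$ on $[0,\tau\wedge t_{j+1}]$. Since $\Upsilon(\tau)\ge1$ when $\tau<\infty$,
\[
\tau\wedge t_{j+1}=\inf\{t:\Upsilon^\circ(t,\omega,B)\ge1\}\wedge t_{j+1}.
\]
By the d\'ebut theorem this is an $(\mathcal F_t')$-stopping time. Therefore $W=W'+\int_0^{\cdot\wedge\tau}\zeta\,ds$ is $(\mathcal F'_t)$-adapted on $[0,t_{j+1}]$. Induction completes the proof.
\end{proof}

\section{Optimal Control Problem.}\label{s4}

\subsection{Formulation of the optimal control problem.}

Let $U\subset\mathcal U$ be nonempty, convex and Borel. Let $\phi$ be a bounded Borel function and $\alpha$ a finite signed measure on $[0,\infty)$. The initial data are $\gamma\in L^2(\mathcal F_0;\Cm)$ and $\varphi\in L^2(\mathcal F_0;L^2(-\infty,0;\mathcal U))$. The discount $D:[0,\infty)\to[0,1]$ is nonincreasing and integrable.

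Fix $\varkappa\ge0$. The set $\mathcal U_{ad}$ consists of the $U$-valued processes $v\in\M_{\rm loc}$, extended by $\varphi$, such that
\[
N(v):=\esssup_{t\ge0}\E|v(t)|^\varkappa<\infty .
\]
For $\varkappa=0$ this last condition is void. A difference $w$ of two controls vanishes at negative times, and Minkowski's inequality gives $\|w_d\|_\M\le C\|w\|_\M$.

\begin{assumption}[Coefficients]\label{a1}
The maps $b,\sigma,l$ on $[0,\infty)\times\Omega\times\Cm\times\mathcal U$ take values in $H$, $\mathcal L_2(K,H)$ and $\mathbb R$. They are jointly measurable when $[0,\infty)\times\Omega$ carries the progressive $\sigma$-field of $(\mathcal F_{t\wedge T})$. The map $h:\Omega\times\Cm\to\mathbb R$ is $\mathcal F_T\otimes\mathcal B(\Cm)$-measurable. Moreover, $b(\cdot,0,0),\sigma(\cdot,0,0)\in\M_{\rm loc}$, and
\[
|b(t,x,v)-b(t,x',v')|+|\sigma(t,x,v)-\sigma(t,x',v')|\le L(t)\big(|x-x'|_m+|v-v'|\big).
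\]
\end{assumption}

\begin{assumption}[Noise]\label{a2}
There is a bounded operator $\Pi$ satisfying \eqref{diss}, and there are uniformly bounded operators $G(t,\omega,x,v):H\to K$, such that
\[
\sigma(t,x,v)G(t,x,v)=\Pi\qquad\text{for }t>T\text{ and all }x,v .
\]
For each $y\in H$, the map $Gy$ is progressive in $(t,\omega)$ and continuous in $(x,v)$.
\end{assumption}

\begin{assumption}[Integrability]\label{a3}
For each $v\in\mathcal U_{ad}$, the variables $\int_0^T|l(t,X^v_t,v_d(t))|dt$ and $h(X^v_T)$ are integrable. With $C$ independent of $v$,
\[
\esssup_{t>T}\E\,l(t,X_t^v,v_d(t))^2\le C(1+N(v)).
\]
\end{assumption}

If $\dim H<\infty$ and $\sigma\sigma^*\ge cI$ after $T$ for some $c>0$, then Assumption \ref{a2} holds for every Lipschitz drift. Indeed, take $\Pi=\nu I$ and $G=\nu\sigma^*(\sigma\sigma^*)^{-1}$ with $\nu$ large. If $A$ is sufficiently dissipative, it holds for every $\sigma$, with $\Pi=0$ and $G=0$. The last bound in Assumption \ref{a3} holds, for instance, whenever $l$ is bounded after $T$.

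Fix $u\in\mathcal U_{ad}$ and write $X=X^u$. A superscript $u$ denotes evaluation along $(X_t,u_d(t))$. Recall that $\Phi$ is Hadamard differentiable at $x$ if there is a bounded linear map $\Phi'$ such that $\eps_n^{-1}(\Phi(x+\eps_ny_n)-\Phi(x))\to\Phi'y$ whenever $\eps_n\downarrow0$ and $y_n\to y$. For locally Lipschitz maps this is the same as G\^ateaux differentiability.

\begin{assumption}[Differentiability along $u$]\label{a4}
For a.e.\ $(t,\omega)$, the maps $b,\sigma,l$ are Hadamard differentiable at $(X_t,u_d(t))$. Almost surely, $h$ is Hadamard differentiable at $X_T$. There are $\Theta_h\in L^2(\Omega)$ and a progressive $\Theta\ge0$ with $\sup_n\E\int_{I_n}\Theta^2dt<\infty$ such that, for all $x,v$,
\begin{align*}
|l(t,X_t+x,u_d(t)+v)-l^u(t)|&\le\Theta(t)(|x|_m+|v|)+C(|x|_m+|v|)^2,\\
|h(X_T+x)-h(X_T)|&\le\Theta_h|x|_m+C|x|_m^2 .
\end{align*}
\end{assumption}

By Assumption \ref{a3}, the variable $\xi=\int_T^\infty D\,l^udt$ is square integrable. Define $Z\in\M$, vanishing on $[0,T]$, by
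\[
\xi=\E_T\xi+\int_T^\infty\la Z,dW\ra .
\]
For $\kappa\in\M$, the It\^o isometry gives
\begin{equation}\label{iso}
\int_T^\infty D(t)\,\E\Big[l^u(t)\int_T^t\la\kappa,dW\ra\Big]dt=\E\int_T^\infty\la\kappa,Z\ra dt .
\end{equation}

The Hamiltonian is
\[
\Ham(t,x,v,p,q)=\la b(t,x,v),p\ra+\la\sigma(t,x,v),q\ra+D(t)l(t,x,v).
\]

\begin{definition}\label{adj}
A pair $(p,q)\in\M_{\rm loc}$ solves the \emph{adjoint equation} if
\[
\E\int_0^\infty\sup_{y\in\mathcal T_S,\ |y|\le1}|\Ham^u_x(t)y_t|\,dt<\infty\qquad\text{for all }S,
\]
and \eqref{bsee} holds for the functional
\begin{equation}\label{Ldef}
\LL(y)=\int_0^\infty\Ham_x^u(t)y_t\,dt+h^u_xy_T .
\end{equation}
\end{definition}

This equation is infinitely anticipated, since $\Gamma$ near time $t$ involves $(p,q)$ on all of $[t,\infty)$. We shall find a solution that satisfies
\begin{equation}\label{decay}
\int_0^\infty\bar m(t)\big(\|p(t)\|_{k'}+\|q(t)\|_{k'}\big)dt<\infty .
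\end{equation}
For $y\in\mathcal T_S$ we have $|y_t|_m\le C_S\bar m(t)\sup|y|$. Also $\int_0^\infty D\Theta\,dt\in L^2(\Omega)$. Hence \eqref{decay} implies the integrability required in Definition \ref{adj}, and it makes \eqref{Ldef} a functional of class $L^{k'}$.

\subsection{Necessary Conditions.}

In this subsection $u$ is optimal, and Assumptions \ref{a1}--\ref{a4} and \eqref{test} hold. Since $D$ is nonincreasing and $R(n+1)\le3R(n-1)$, condition \eqref{test} gives
\begin{equation}\label{series}
\sum_nD(n)\sqrt{R(n+1)}<\infty .
\end{equation}

Fix $S>T$. Let $w$ be a bounded progressive process that vanishes outside $[0,S]$ and is such that $u+w$ is $U$-valued. Let $z$ be a bounded progressive $K$-valued process that vanishes outside $(T,S]$. For $0<\eps<1$ put $v=u+\eps w$.

For a step shift $\zeta$, let $X^\zeta$ solve \eqref{state} with control $v$ and with $dW$ replaced by $dW-\zeta dt$. We would like $\zeta$ to equal the feedback $G(X^\zeta-X)+\eps z$. For $t>T$, the defect is measured by
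\begin{align*}
\beta(t)&=\zeta(t)-G(t,X^\zeta_t,v_d(t))\big(X^\zeta(t)-X(t)\big)-\eps z(t),\\
V(t)&=\int_T^t\big(1+|\sigma(s,X_s^\zeta,v_d(s))|^2\big)|\beta(s)|^2ds .
\end{align*}
Both processes are set to zero on $[0,T]$.

\begin{lemma}\label{step}
There is a step shift such that $P(V(\infty)\ge\eps^4)\le\eps^4$.
\end{lemma}

\begin{proof}
Suppose that $\zeta$ has been chosen up to time $T+n$. Put $I=[T+n,T+n+1]$ and $\delta=2^{-n-2}\eps^4$. Continue $X^\zeta$ to $I$ by the solution $\bar X$ of the Lipschitz equation
\[
d\bar X=\big[A\bar X+b-\Pi(\bar X-X)-\eps\sigma z\big]dt+\sigma\,dW,
\]
with coefficients evaluated at $(t,\bar X_t,v_d)$. By Assumption \ref{a2}, this is the equation with the shift $\bar\zeta=G(t,\bar X_t,v_d)(\bar X-X)+\eps z$.

Let $\vartheta$ be the first time in $I$ at which $|\bar X-X|\ge c$, and let $\vartheta=\infty$ if there is none. Choose $c$ so that $P(\vartheta<\infty)\le\delta/2$. The bounded progressive process $\bar\zeta\one_{\{t<\vartheta\}}$ is an a.e.\ limit on $I\times\Omega$ of uniformly bounded step processes $\zeta^i$. Gronwall's lemma gives
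\[
\E\sup_{t\in I,\ t\le\vartheta}|X^{\zeta^i}-\bar X|^2\le C\,\E\int_I\one_{\{t<\vartheta\}}|\sigma(t,\bar X_t,v_d)|^2|\zeta^i-\bar\zeta|^2dt\to0 .
\]
Pass to an a.s.\ convergent subsequence. On $\{\vartheta=\infty\}$, the integrand of $V$ then tends to zero a.e.\ on $I$, by the continuity of $G$. It is bounded by a random constant times $1+|\sigma(t,\bar X_t,v_d)|^2$. So, for large $i$, the increment of $V$ over $I$ is at most $\delta$ outside an event of probability at most $\delta$. Use this $\zeta^i$ on $I$, and sum over $n\ge0$.
\end{proof}

Because of the shift, the variational equation contains a damping term. For $(f,g)\in\M_{\rm loc}$, let $Y^{f,g}$ solve
\begin{equation}\label{var}
dY=\big[(A-\Pi(t))Y+b_x^uY_t+f\big]dt+\big[\sigma_x^uY_t+g\big]dW,\qquad Y=0\text{ on }(-\infty,0].
\end{equation}
For a continuous adapted $Y$ with $[Y]<\infty$, set
\[
F(Y)=\E\Big[\int_0^\infty D\,l_x^uY_t\,dt+h_x^uY_T\Big]+\int_T^\infty D(t)\,\E\Big[l^u(t)\int_T^t\la G^uY,dW\ra\Big]dt .
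\]
The contribution of $t\in I_n$ to either outer time integral is at most $C[Y]D(n)\sqrt{R(n+1)}$. By \eqref{series}, $|F(Y)|\le C[Y]$. The same bound shows that
\begin{equation}\label{tail}
F(Y^j)\to F(Y)\quad\text{if }Y^j=Y\text{ on }(-\infty,j]\text{ and }\sup_j[Y^j]<\infty .
\end{equation}

\begin{lemma}\label{vi}
Let $Y=Y^{f,g}$ with $f=b_v^uw_d-\sigma^uz$ and $g=\sigma_v^uw_d$. Then
\[
F(Y)+\E\int_0^\infty\big(D\la l_v^u,w_d\ra+\la z,Z\ra\big)dt\ge0 .
\]
\end{lemma}

\begin{proof}
For each $\eps$ take $\zeta$ from Lemma \ref{step}, and put
\[
\tau_0=\inf\{t:V(t)\ge\eps^4\},\qquad\tau=\tau_0\wedge\inf\{t:|\Lambda(t)-1|\ge\tfrac12\}.
\]
Then $\tau>T$ and $P(\tau_0<\infty)\le\eps^4$. All constants below are independent of $\eps$.

\emph{Step 1: the coupled state.} Put $r^\eps=\sigma(t,X_t^\zeta,v_d)\beta\one_{[0,\tau_0]}$, so that $\|r^\eps\|_\M\le\eps^2$. Let $\Delta$ vanish on $(-\infty,0]$ and solve
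\[
d\Delta=\big[(A-\Pi(t))\Delta+b^\eps-b^u-\eps\sigma^\eps z-r^\eps\big]dt+(\sigma^\eps-\sigma^u)dW .
\]
Here $b^\eps,\sigma^\eps$, and later $l^\eps$, are evaluated at $(t,X_t+\Delta_t,v_d)$. By Assumption \ref{a2} and uniqueness, $X^\zeta=X+\Delta$ up to $\tau_0$.

By \eqref{local}, $\E\sup_{t\le S}|\Delta|^2\le C\eps^2$. Thus $\sigma^\eps z$ is bounded in $\M$ and converges there to $\sigma^uz$. Theorem \ref{damp}(a), with $r=\eps L(t)|w_d|+\eps|\sigma^\eps z|+|r^\eps|$, now gives
\begin{equation}\label{glob}
[\Delta]\le C\eps .
\end{equation}
For $\Phi=b,\sigma$, the remainder
\[
\eps^{-1}\big(\Phi(t,X_t+\eps Y_t,v_d)-\Phi^u\big)-\Phi^u_xY_t-\Phi_v^uw_d
\]
tends to zero a.e.\ and is bounded by $2L(t)(|Y_t|_m+|w_d|)$. Applying \eqref{local} to $\eps^{-1}\Delta-Y$, we obtain
\begin{equation}\label{conv}
\E\sup_{t\le S'}|\eps^{-1}\Delta(t)-Y(t)|^2\to0\qquad\text{for every }S'.
\end{equation}

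\emph{Step 2: the density.} Define
\[
M^\eps(t)=\frac{\Lambda(t\wedge\tau)-1}\eps=\int_0^{t\wedge\tau}\Lambda\la\eps^{-1}\zeta,dW\ra .
\]
On $(T,\tau]$ we have $\Lambda\le3/2$ and $\zeta=G(t,X_t+\Delta_t,v_d)\Delta+\eps z+\beta$. Moreover, $\int_0^\tau|\beta|^2dt\le\eps^4$. Therefore \eqref{glob} gives $\E M^\eps(t)^2\le CR(t)$, and
\begin{equation}\label{fail}
P(\tau\le t)\le\eps^4+4\eps^2\,\E\big[M^\eps(t)^2\one_{\{\tau\le t\}}\big]\le C\eps^2R(t).
\end{equation}
In particular, $\Lambda(t)\one_{\{t\le\tau\}}\to1$ in probability for each $t$. By \eqref{conv} and the continuity of $G$,
\[
M^\eps(t)\to M(t):=\int_T^t\la G^uY+z,dW\ra\quad\text{in }L^2(\Omega),\qquad t>T .
\]
Since $P(\tau\le t)\to0$, this convergence shows that the expectation in \eqref{fail} tends to zero. Thus $P(\tau\le t)=o(\eps^2)$ for each fixed $t$.

\emph{Step 3: an admissible competitor.} Apply Lemma \ref{filt} with $\Upsilon=\max(\eps^{-4}V,2|\Lambda-1|)$. Let $X'$ solve \eqref{state} with control $v$ and noise $W'$. Then $X'=X+\Delta$ up to $\tau$.

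By that lemma, $v(t)=\mathsf v(t,\omega,W')$ a.e.\ for a non-anticipative $U$-valued functional $\mathsf v$ that is $\mathcal F_0$-measurable in $\omega$. Put $\tilde v(t)=\mathsf v(t,\omega,W)$. When the first component carries the $\sigma$-field $\mathcal F_T$, the law of $(\omega,W')$ under $Q$ equals that of $(\omega,W)$ under $P$. All the data are $\mathcal F_T$-measurable. Picard iteration therefore shows that $(\omega,v,X')$ under $Q$ has the law of $(\omega,\tilde v,X^{\tilde v})$ under $P$.

As $dQ/dP\le3/2$, the control $\tilde v$ is admissible and $N(\tilde v)\le C$. With $l'(t)=l(t,X'_t,v_d(t))$, we have
\begin{equation}\label{compete}
J(u)\le J(\tilde v)=\int_0^\infty D(t)\,\E\big[\Lambda(t\wedge\tau)l'(t)\big]dt+\E\,h(X_T+\Delta_T).
\end{equation}
As $dQ/dP\ge1/2$, Assumption \ref{a3} also gives $\|l'(t)\|_2\le C$ for a.e.\ $t>T$.

\emph{Step 4: the limit.} Write
\begin{align*}
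\frac{\E[\Lambda(t\wedge\tau)l'(t)-l^u(t)]}\eps
&=\E\Big[\Lambda(t)\one_{\{t<\tau\}}\frac{l^\eps(t)-l^u(t)}\eps\Big]\\
&\quad+\E\Big[\Lambda(\tau)\one_{\{\tau\le t\}}\frac{l'(t)-l^u(t)}\eps\Big]+\E\big[M^\eps(t)l^u(t)\big].
\end{align*}
The last two terms vanish for $t\le T$. For a.e.\ $t>T$, Step 2 and the Cauchy--Schwarz inequality bound them by $C\sqrt{R(t)}$. They tend to $0$ and to $\E[M(t)l^u(t)]$, respectively. By \eqref{test}, these limits may be integrated against $D(t)dt$.

For the first term put $\chi^\eps=\eps^{-1}|\Delta_t|_m+|w_d|$, which converges in $L^2(I_n\times\Omega)$ for each $n$. The expression under the expectation is bounded by $C(\Theta\chi^\eps+\eps(\chi^\eps)^2)$. It converges in measure to $l_x^uY_t+\la l_v^u,w_d\ra$, by \eqref{conv} and Hadamard differentiability. Hence it converges in $L^1(I_n\times\Omega)$. By \eqref{glob}, its $L^1(I_n\times\Omega)$ norm is at most $C\sqrt{R(n+1)}$, so \eqref{series} allows us to sum over $n$.

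In the same way, $\eps^{-1}\E[h(X_T+\Delta_T)-h(X_T)]\to\E\,h_x^uY_T$. The lemma now follows from \eqref{compete} and from \eqref{iso} with $\kappa=z$.
\end{proof}

\begin{theorem}[Necessary conditions of optimality]\label{main}
Let $m\in L^k$ with $2\le k<\infty$, and suppose that \eqref{test} holds. Let $u$ be optimal for \eqref{state}--\eqref{cost}, and suppose that Assumptions \ref{a1}--\ref{a4} hold. Then the adjoint equation has exactly one solution $(p,q)$ that satisfies \eqref{decay} and
\begin{equation}\label{trans}
\sigma^u(t)^*p(t)=Z(t)\qquad\text{for a.e.\ }t>T,\text{ a.s.}
\end{equation}
This solution belongs to $\M$. For a.e.\ $t\ge0$, a.s., it satisfies
\begin{equation}\label{smp}
\Big\la\E_t\int_{[0,\infty)}\phi(t,t+\theta)\Ham_v^u(t+\theta)\alpha(d\theta),\ v-u(t)\Big\ra\ge0\qquad\text{for all }v\in U .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: construction and decay.} By Theorem \ref{damp}(a), the linear map $(f,g)\mapsto F(Y^{f,g})$ is bounded on $\M$. Hence there is $(p,q)\in\M$ such that
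\begin{equation}\label{riesz}
F(Y^{f,g})=\E\int_0^\infty\big(\la p,f\ra+\la q,g\ra\big)dt,\qquad(f,g)\in\M .
\end{equation}
Take $g=0$ and
\[
f(t)=\one_{[0,j]}(t)\,\bar m(t)\,\frac{|p(t)|^{k'-2}p(t)}{\|p(t)\|_{k'}^{k'-1}},
\]
with $f=0$ where $p=0$. Then $\|f(t)\|_k\le\bar m(t)$. Theorem \ref{damp}(b) gives $\int_0^j\bar m\|p\|_{k'}dt\le C$, uniformly in $j$. The same argument applies to $q$, and \eqref{decay} follows.

Identity \eqref{riesz} extends to all $(f,g)\in\M_{\rm loc}$ such that $\|f(t)\|_k+\|g(t)\|_k\le C\bar m(t)$ for large $t$. To see this, cut off the data at time $j$. By linearity and the two parts of Theorem \ref{damp}, the resulting solutions are bounded for $[\,\cdot\,]$. The left side of \eqref{riesz} then converges by \eqref{tail}, and the right side by \eqref{decay}.

\emph{Step 2: the optimality conditions.} By \eqref{riesz}, Lemma \ref{vi} reads
\[
\E\int_0^\infty\la\Ham_v^u,w_d\ra dt+\E\int_T^\infty\la z,Z-(\sigma^u)^*p\ra dt\ge0 .
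\]
Taking $w=0$ and $\pm z$ proves \eqref{trans}. Next take $z=0$. Since $\Ham_v^u\in\M$, Fubini's theorem gives
\begin{equation}\label{fub}
\E\int_0^\infty\la\Ham^u_v,w_d\ra dt=\E\int_0^\infty\Big\la\E_t\int\phi(t,t+\theta)\Ham_v^u(t+\theta)\alpha(d\theta),w(t)\Big\ra dt .
\end{equation}
Choose $w=(v-u)\one_B$, where $v$ runs over a countable dense subset of $U$ and $B$ is a progressive subset of $\{t\le S,\ |u|\le S\}$. Letting $S\to\infty$ proves \eqref{smp}.

\emph{Step 3: the damping cancels.} Let $Y$ be a test process with data $(f,g)$. Then $Y=Y^{\tilde f,\tilde g}$, where
\[
\tilde f=f+\Pi(t)Y-b^u_xY_t,\qquad\tilde g=g-\sigma_x^uY_t .
\]
For large $t$ these data are bounded by $C\bar m(t)\sup|Y|$, and $\sup|Y|\in L^k$. So the extension of \eqref{riesz} applies. By \eqref{iso} and \eqref{trans}, the last term of $F(Y)$ is
\[
\E\int_T^\infty\la G^uY,Z\ra dt=\E\int_T^\infty\la\sigma^uG^uY,p\ra dt=\E\int_T^\infty\la\Pi Y,p\ra dt .
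\]
It cancels the contribution of $\Pi(t)Y$ in $\tilde f$. What remains is \eqref{duality} for the functional \eqref{Ldef}. By Lemma \ref{dual}, $(p,q)$ solves the adjoint equation.

\emph{Step 4: uniqueness.} Let $(\hat p,\hat q)$ be the difference of two solutions that satisfy \eqref{decay} and \eqref{trans}. Then $\Pi^*\hat p=(G^u)^*(\sigma^u)^*\hat p=0$ after $T$.

Take bounded progressive $(f,g)$ with bounded support in time, and put $Y=Y^{f,g}$. By Theorem \ref{damp}(b), $\big\||Y_t|_m\big\|_k\le C\bar m(t)$. Let $\chi_j$ be the continuous function that equals $1$ up to time $j$, equals $0$ after $j+1$, and is affine in between. Apply Lemma \ref{dual} to the test process $\chi_jY$ for both solutions, and subtract. We have $(\chi_jY)_t=Y_t$ for $t\le j$, and $|(\chi_jY)_t|_m\le|Y_t|_m$ for all $t$. Thus, for large $j$,
\[
\Big|\E\int_0^\infty\big(\la\hat p,f\ra+\la\hat q,g\ra\big)dt\Big|\le C\,\E\int_j^\infty(|\hat p|+|\hat q|)|Y_t|_mdt .
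\]
The right side tends to zero by \eqref{decay} and H\"older's inequality. Hence $(\hat p,\hat q)=0$.
\end{proof}

\begin{remark}
Identity \eqref{trans} serves as the transversality condition. Decay alone does not determine the adjoint. For $dX=(X+v)dt+dW$, the pair $(e^{-t},0)$ satisfies \eqref{decay} and can be added to any solution.
\end{remark}

\subsection{Exactness of the criterion.}

By the \emph{homogeneous} adjoint equation we mean Definition \ref{adj} with $l$ and $h$ replaced by zero. An abnormal multiplier would be a nonzero solution of it.

\begin{theorem}\label{sharp}
Let $D$ be nonincreasing and integrable, and suppose that $\int_0^\infty D\sqrt R\,dt=\infty$. Then there are a scalar linear system, a bounded running cost that is smooth in the state, and an optimal control, such that Assumptions \ref{a1}--\ref{a4} hold and the adjoint equation has no solution. The homogeneous adjoint equation has only the zero solution.
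\end{theorem}

\begin{proof}
Since $D$ is integrable, $R$ is unbounded, that is, $\int_0^\infty m^2d\theta=\infty$. Take $H=K=\mathcal U=\mathbb R$, $U=[0,1]$, $T=1$ and $v_d=v$. Let $A,\gamma,\varphi,h$ be zero. For $t\le1$ put $b=v$ and $\sigma=l=0$. For $t>1$ put $a(t)=-\bar m'(t)/\bar m(t)$ and
\[
dX=\Big[a(t)X(t)+\frac{m(t)^2}{\bar m(t)}X(1)\Big]dt+dW,\qquad l(t,x)=\tanh\frac{\bar m(t)x(0)}{\sqrt{R(t)}} .
\]
By Lemma \ref{weight}, $0\le a\le1$ and $m(t)^2/\bar m(t)\le m(t-1)$. So all four assumptions hold, with $L=2$ and $\Pi=G=\nu_0$. Solving the equation gives
\[
\bar m(t)X(t)=\Big(\bar m(1)+\int_1^tm^2ds\Big)X(1)+\int_1^t\bar m\,dW .
\]
The cost is pathwise nondecreasing in $X(1)=\int_0^1v\,dt\ge0$. Hence $u=0$ is optimal. Along $u$, the argument of $\tanh$ is a centered Gaussian variable with variance at most $2$. The expected value $c(t)$ of $\tanh'$ at this argument therefore lies in $[c_0,1]$ for some $c_0>0$.

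Suppose that $(p,q)$ solves the adjoint equation. Taking $y\in\mathcal T_2$ with $y(1)=1$ in Definition \ref{adj}, we get
\begin{equation}\label{must}
\int_2^\infty m(t)^2\,\frac{\E|p(t)|}{\bar m(t)}\,dt<\infty .
\end{equation}
On $(1,\infty)$ the equation is $-dp=(ap+Dl_x^u)dt-q\,dW$. Thus $\pi=\E p/\bar m$ satisfies $\pi'=-Dc/\sqrt R$, and
\[
\pi(t)=\pi(\infty)+\int_t^\infty\frac{D(s)c(s)}{\sqrt{R(s)}}ds .
\]
As $m\notin L^2$, \eqref{must} forces $\pi(\infty)=0$. But then
\[
\int_2^\infty m^2\pi\,dt\ge c_0\int_2^\infty D(s)\frac{R(s)-R(2)}{\sqrt{R(s)}}ds=\infty,
\]
which contradicts \eqref{must}.

For the homogeneous equation, $p/\bar m$ is a martingale on $(1,\infty)$. So $\E|p|/\bar m$ is nondecreasing, and \eqref{must} gives $p=0$ after time $1$. Then $\Gamma=0$, and $p$ is a martingale on $[0,\infty)$ that vanishes after time $1$. Hence $p=q=0$.
\end{proof}

Say that a pair $(m,D)$ \emph{supports the SMP} if, in every problem with this weight and discount, every optimal control for which Assumptions \ref{a1}--\ref{a4} hold admits a solution of the adjoint equation satisfying \eqref{smp}.

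\begin{corollary}\label{iff}
Let $m\in L^k$ with $2\le k<\infty$, and let $D$ be nonincreasing and integrable. Then $(m,D)$ supports the SMP if and only if \eqref{test} holds. In particular:
\begin{enumerate}
\item[(i)] $(m,D)$ supports the SMP for all such $D$ if and only if $m\in L^2$;
\item[(ii)] for $m=(1+\theta)^{-a_1}$ and $D=(1+t)^{-a_2}$, with $a_1>0$ and $a_2>1$, the pair supports the SMP if and only if $a_1+a_2>3/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The equivalence combines Theorems \ref{main} and \ref{sharp}. If $m\in L^2$, then $R$ is bounded. Otherwise $D=m^2R^{-3/2}$ is nonincreasing and integrable, while $\int D\sqrt R\,dt=\int dR/R=\infty$. This proves (i). For (ii), $R(t)$ has order $t^{1-2a_1}$, $\log t$ or $1$, according as $a_1$ is less than, equal to or greater than $1/2$.
\end{proof}

\subsection{Sufficient Conditions.}

The usual convexity argument gives a converse for competitors that satisfy an integrability condition at infinity.

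\begin{theorem}[Sufficient conditions of optimality]\label{suff}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold for some $u\in\mathcal U_{ad}$. Let $(p,q)$ solve the adjoint equation and satisfy \eqref{decay} and \eqref{smp}. Suppose that $h$ and $\Ham(t,\cdot,\cdot,p(t),q(t))$ are convex. Then $J(v)\ge J(u)$ for every $v\in\mathcal U_{ad}$ such that $w=v-u$ satisfies $\E\int_0^S|w|^kdt<\infty$ for all $S$, and
\begin{equation}\label{compet}
\E\int_0^\infty(|p|+|q|+D\Theta)\Big(|X_t^v-X_t|_m+\int|w(t-\theta)|\,|\alpha|(d\theta)\Big)dt<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Put $Y=X^v-X$, and let $\delta\Phi$ be the difference between the values of $\Phi$ along $v$ and along $u$. By \eqref{local}, $\chi_jY$ is a test process, where $\chi_j$ is the cutoff used above. Apply Lemma \ref{dual} and let $j\to\infty$. Dominated convergence, justified by \eqref{compet}, gives
\[
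\E\int_0^\infty\big(\la p,\delta b\ra+\la q,\delta\sigma\ra\big)dt=\E\Big[\int_0^\infty\Ham_x^uY_t\,dt+h_x^uY_T\Big].
\]
By convexity,
\[
J(v)-J(u)=\E\int_0^\infty(\delta\Ham-\Ham_x^uY_t)dt+\E[\delta h-h_x^uY_T]\ge\E\int_0^\infty\la\Ham_v^u,w_d\ra dt .
\]
Condition \eqref{compet} also justifies \eqref{fub}. So the last expression is nonnegative by \eqref{smp}.
\end{proof}

\begin{remark}[The finite horizon]\label{finite}
Consider the problem of \cite{Cheng}, with a Borel control set and with the filtration generated by $\mathcal F_0$ and $W$, so that martingale representation holds. Take $m(\theta)=e^{-\lambda\theta}$, $k=2$, $\varkappa=0$ and $D=\one_{[0,T]}$. On $[0,T]$, the norm used there is equivalent to ours.

Set $b=\sigma=l=0$ after $T$, and let $L=1$. Take $A=-\nu_0I$, and add $\nu_0x(0)$ to $b$ on $[0,T]$. This leaves the dynamics on $[0,T]$ unchanged, and it is allowed because $\nu_0$ does not depend on $L_0$. Then Assumption \ref{a2} holds with $\Pi=0$ and $G=0$. The other assumptions follow from those of \cite{Cheng}, and \eqref{test} is trivial.

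By \eqref{riesz}, $p=q=0$ after $T$. So \eqref{trans} and \eqref{compet} hold automatically. If the derivatives have the kernels assumed in \cite{Cheng}, then $\Gamma$ has a density on $(0,T)$ and the atom $h_x^u$ at $T$. The projection $\Gamma^o$ replaces this density by its conditional expectation, and \eqref{bsee} becomes the adjoint equation of that paper.

Thus Theorems \ref{main} and \ref{suff} contain both principles of \cite{Cheng}. They need no kernels. They also allow an unbounded quasi-dissipative $A$, infinite-dimensional noise and a path-dependent terminal cost, which for finite windows were already treated in \cite{LSW}.
\end{remark}

\section{Application.}\label{s5}

Let $H=K=L^2(0,1)$, and let $A$ be the Dirichlet Laplacian, with orthonormal eigenvectors $Ae_j=-\pi^2j^2e_j$. Let $\Sigma e_j=\sigma_je_j$, where $\sigma_j>0$ and $\sum_j\sigma_j^2<\infty$. For $m(\theta)=(1+\theta)^{-a_1}$, $a_1>0$, and a measurable family of probability measures $\lambda_t$ on $[0,\infty)$, put
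\[
\mathsf M(t)=\int m(\theta)X(t-\theta)\lambda_t(d\theta).
\]
This includes proportional delays such as $\lambda_t=\delta_{t/2}$, which have no kernel with respect to a fixed finite measure. Consider
\[
dX(t)=\big[AX(t)+\Phi(X(t),\mathsf M(t))+Bv(t-\theta_0)\big]dt+s(\mathsf M(t))\Sigma\,dW(t),
\]
with the cost
\[
J(v)=\E\int_0^\infty(1+t)^{-a_2}\Big[\Psi(X(t))+\tfrac12|v(t-\theta_0)|^2\Big]dt,\qquad a_2>1 .
\]
Here $\Phi\in C^1(\mathbb R^2)$ has a bounded gradient, of any size, and acts pointwise. The functions $s:H\to[1,2]$ and $\Psi:H\to\mathbb R$ are bounded, Lipschitz and of class $C^1$. The operator $B:\mathcal U\to H$ is bounded, and $\theta_0\ge0$. The set $U$ is bounded, closed and convex, it contains $0$, and $\varphi=0$.

Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold with $T=0$ and $\varkappa=0$, because the Nemytskii map of $\Phi$ is Lipschitz and G\^ateaux differentiable on $L^2$. Choose $n$ with $\pi^2(n+1)^2\ge\nu_0$, and let $P_n$ be the projection onto $e_1,\dots,e_n$. Assumption \ref{a2} then holds with $\Pi=\nu_0P_n$ and $G=\nu_0s^{-1}\Sigma^{-1}P_n$.

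Suppose that $a_1+a_2>3/2$. By Theorem \ref{main}, every optimal control satisfies
\[
u(t)=\operatorname{Proj}_U\Big(-(1+t+\theta_0)^{a_2}B^*\E_t\,p(t+\theta_0)\Big),
\qquad\la p(t),e_j\ra=\frac{\la Z(t),e_j\ra}{\sigma_j\,s(\mathsf M(t))}.
\]
Thus an optimal control is expressed through its own trajectory and the martingale integrand of its own cost. No stability of the reaction term is required.

\section{Conclusion.}

For infinitely delayed SEEs that satisfy our assumptions, the validity of the SMP on an unbounded horizon is decided by the single integral \eqref{test}. A perturbation of size $\eps$ can be followed up to time $t$ by a change of measure of size $\eps\sqrt{R(t)}$, and the discount has to integrate this quantity. The criterion is exact for the class as a whole. An individual problem may still satisfy the SMP when the integral diverges.

We have not treated memory weights that decay more slowly than every power, non-integrable discounts, or nonconvex control sets.

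\end{document}
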